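# Cubic Bounds for Self-Organisation in the Gaussian SOM with a Finite Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one dimensional SOM is considered with constant gain, a Gaussian neighbourhood of fixed scale cut off at width $W$, and a fixed input distribution on $M\ge3$ points. Let the chain have large length $N$ and let $W\ge1.1N/(M-1)$, which includes every width allowed by Flanagan's rule $N/W\le\log_2M$. Initial weights are constructed which no sequence of $cN^3$ inputs can organise, and from which the probability of organising within $e^{cN^2}$ steps is at most $e^{-cN^3}$. For $W\ge N$ both cubic terms are of the right order, since any weights within the range of the inputs can be organised by $O(N^3)$ suitable inputs. For $W\ge N$, three equally likely but unequally spaced inputs and a gain below $3/4$, the mean time to organise from uniformly random weights is $\exp(\Theta(N^3))$.

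## 1. Introduction

Proofs of self-organisation for Kohonen's Self-Organising Map (SOM) [9] usually find a time $T$ within which the weights become ordered with probability at least $\delta>0$, whatever their initial values. The practical value of such a proof depends on the sizes of $T$ and $\delta$. This paper shows how good they can be when the inputs are finite in number and the neighbourhood is Gaussian.

The neurons are numbered $0,\dots,N$ and have weights $\mathbf X=(x_0,\dots,x_N)\in[0,1]^{N+1}$. The inputs $\omega(t)$ are independent, with a common distribution $F$ whose support is

$$S_M=\{0=\omega_1<\omega_2<\dots<\omega_M=1\}.$$

The *winner* of an input is the neuron whose weight is closest to it, ties being broken by any fixed order of priority. If $v(t)$ is the winner of $\omega(t)$, the neurons with $|i-v(t)|\le W$ are updated by

$$x_i(t+1)=x_i(t)+\alpha\,h(i-v(t))\,(\omega(t)-x_i(t)),\qquad h(j)=e^{-\kappa j^2},\tag{1}$$

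and the others are unchanged. The gain $\alpha\in(0,1)$ and the parameter $\kappa>0$ are constant. Let $D$ be the set of strictly monotone weight vectors, let $\tau_D$ be its first entry time, and put

$$\delta_N(T)=\inf_{\mathbf X(0)}\pi_{\mathbf X(0)}(\tau_D\le T),$$

where $\pi_{\mathbf X(0)}$ is the law of the process started at $\mathbf X(0)$.

For continuous $F$, almost sure organisation was proved by Cottrell and Fort [2] and extended by Bouton and Pagès [1]. In that setting $\tau_D$ has an exponential moment for each fixed $N$, see the survey [3]. Erwin, Obermayer and Schulten [4] found that the ordering time can change by orders of magnitude with the neighbourhood, and related this to metastable disordered states.

The closest work is that of Flanagan, who treated neighbourhoods covering the whole chain in [5] and narrower ones in [6, 7, 8]. It is shown in [7] that $\delta_N(T)>0$ for some $T$ if the support contains a suitably separated binary hierarchy with $n$ levels and there are at most $nW$ neurons. This suggested the rule $N/W\le\log_2M$ for making organisation likely. To the author's knowledge, the dependence of the best $T$ and $\delta$ on $N$ has not been determined for a finite support.

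A simple example shows that a large $W$ need not give a reasonable $T$. Take $M=2$, $W\ge N$ and $s=\lfloor N/2\rfloor$. Start with $x_0=0$, $x_N=1$ and all other weights in $(0,1)$, where $x_s=2/3$ and $x_{s+1}=1/3$. Only the end neurons ever win, so the two middle weights need at least $1/(6h(s-1))$ steps to cross. This time is exponential in $N^2$.

A third input changes the problem, because its winner can be driven along the chain by the other two. The following results measure the cost of doing so.

* For $M\ge3$ and $W\ge1.1N/(M-1)$, one has $\delta_N(T)=0$ when $T\le cN^3$, and $\delta_N(T)\le e^{-cN^3}$ when $T\le e^{cN^2}$ (Theorem 1).
* For $M=3$ and the same widths, under explicit conditions on $\alpha$ and $F$, the second bound holds up to $T=e^{cN^3}$ (Theorem 2).
* For $M\ge3$ and $W\ge N$, one has $\delta_N(CN^3)\ge e^{-CN^3}$ (Theorem 3).

Throughout, $F,\alpha,\kappa$ are fixed, $N$ is sufficiently large, and $c,C$ are positive constants depending only on $F,\alpha,\kappa$. The symbol $h(j)$ always means $e^{-\kappa j^2}$, for any real $j$. With $\lambda=-\log(1-\alpha)$,

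$$e^{-\lambda h(j)}\le1-\alpha h(j)\le e^{-\alpha h(j)}.\tag{2}$$

## 2. Conditions on the Initial Weights

The lower bounds use states in which the winners are evenly spaced but in the wrong order. Let $M\ge3$ and $d=N/(M-1)$, and list the inputs as

$$a_0=\omega_2,\qquad a_1=\omega_1,\qquad a_k=\omega_{k+1}\quad(2\le k\le M-1).$$

Put $u_k=\lceil kd\rceil$. The neurons with $|i-u_k|\le d/4$ form the *core* $I_k$, and those between $I_k$ and $I_{k+1}$ form the *bridge* $B_k$. A state is called *folded* if it satisfies three conditions.

*a)* For each $k$, $h(d)\le|x_{u_k}-a_k|\le2h(d)$. The weight $x_{u_k}$ lies on the same side of $a_k$ as $a_{k+1}$, or as $a_{M-2}$ when $k=M-1$.

*b)* For every other $i\in I_k$,
$$4^{|i-u_k|-N}\le|x_i-a_k|\le2\cdot4^{|i-u_k|-N}.$$
The weight $x_i$ lies on the side of $a_{k+1}$ if $i>u_k$, and on the side of $a_{k-1}$ if $i<u_k$.

*c)* For $i\in B_k$, the weight $x_i$ lies between $a_k$ and $a_{k+1}$, at distance at least $4^{-N}$ from every input.

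Only the bridge $B_1$ has an input strictly between its two end values, namely $a_0$.

Fix a sufficiently small $\epsilon>0$, depending only on $F,\alpha,\kappa$, and define

$$R=\epsilon d,\qquad \Lambda=\lambda\sum_{j\in\mathbb Z}h(j),\qquad L=\Big\lfloor\frac{\kappa dR^2}{4\Lambda}\Big\rfloor,\qquad L_1=\Big\lfloor\frac{\kappa d^2}{2\lambda}\Big\rfloor .$$

Thus $L$ is of order $N^3$. Let $\psi_k=1+k(M-1-k)$ for $-1\le k\le M$. Then

$$2\psi_k-\psi_{k-1}-\psi_{k+1}=2,\tag{3}$$

and it may be assumed that $|\psi_k|R+1\le0.01d$. The winner of $a_k$ in the state $\mathbf X(t)$ is denoted by $v_k(t)$.

## 3. A Proof of the Lower Bound

**Theorem 1** *Let $M\ge3$ and $W\ge1.1N/(M-1)$. There is $c>0$ such that, for large $N$ and every folded $\mathbf X(0)$, every input sequence has $\tau_D>cN^3$, and*

$$\pi_{\mathbf X(0)}\big(\tau_D\le e^{cN^2}\big)\le e^{-cN^3}.$$

Since $(M-1)/\log_2M>1.1$ for $M\ge3$, the Theorem covers every width permitted by the rule of [7].

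The reason for the cube is as follows. A winner can advance a distance $R$ towards its neighbour only if the effect of the neighbour's last update is erased from about $R$ neurons. Each of them must be contracted by a factor exponential in $dR$, and one more appearance of the neighbour's input undoes the work. That input must therefore be absent for about $dR^2$ consecutive steps. The next lemma makes this precise.

**Lemma 1** *Let $\mathbf X(0)$ be folded and $W\ge1.1d$. Suppose that*

*(i) any $L$ consecutive terms of $\omega(0),\dots,\omega(T-1)$ include all $M$ inputs;*

*(ii) $|x_i(t)-a_0|\ge h(0.9d)$ for all $i\in B_1$ and $t\le T$.*

*Then for all $t\le T$, $\mathbf X(t)\notin D$ and*

$$|v_k(t)-u_k|\le\psi_kR\qquad(0\le k\le M-1).\tag{4}$$

*Moreover $v_0(t)=0$ unless $t\ge L_1$ and $a_1$ is absent from the last $L_1$ inputs. Likewise $v_{M-1}(t)=N$ unless this is true of $a_{M-2}$.*

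*Proof.* Assume (4) at all times before $t$. Lower bounds on the neighbourhood are needed only at distances below $1.1d$, so the cut-off has no effect on the estimates.

The following observation is used several times. Suppose a nonnegative quantity grows by at most $\mu$ in each step, and at least once in any $L$ steps is instead multiplied by a factor at most $1-\alpha\gamma$. Summing a geometric series shows that it never exceeds

$$\text{its initial value}+L\mu/(\alpha\gamma).\tag{5}$$

*The winners stay in their cores.* For $i\in I_k$, (5) with $\mu=h(0.7d)$ and $\gamma=h(0.3d)$ gives $|x_i-a_k|=o(1)$ up to time $t$. For $i=u_k$ one may take $\mu=h(0.98d)$ and $\gamma=h(0.01d)$, which gives

$$|x_{u_k}-a_k|<h(0.9d).\tag{6}$$

In particular $x_{u_0}>x_{u_1}<x_{u_2}$, so $\mathbf X(t)\notin D$.

For a fixed $k\le M-2$, write $y_i=\pm(x_i-a_k)$, with the sign of $a_{k+1}-a_k$. A neuron $i\in B_k$ is at distance between $0.2d$ and $0.8d$ from both $v_k$ and $v_{k+1}$, and at least $1.2d$ from the other winners. It has $y_i\ge c\,h(0.8d)$ initially, and again after each presentation of $a_{k+1}$ provided $y_i$ was nonnegative before. Until the next such presentation,

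$$y_i\ge(1-Lh(0.2d))\,c\,h(0.8d)-Lh(1.2d)\ge h(0.9d).$$

The same holds with $a_k$ and $a_{k+1}$ exchanged. So $x_i$ stays between these two inputs, at distance at least $h(0.9d)$ from both. Together with (ii) and (6), this shows that every winner at time $t$ is in its own core.

*Separating the effect of one neighbour.* Let

$$Z=\{i\in I_k:\ i\ge u_k+(\psi_k-\tfrac12)R\}.$$

For $i\in Z$ define a positive number $z_i$, starting from $z_i(0)=y_i(0)$. A presentation of $a_k$ multiplies $z_i$ by the same factor as $y_i$. A presentation of $a_{k+1}$ adds to $z_i$ the same amount as it adds to $y_i$, namely

$$\xi_i=\alpha h(v_{k+1}-i)\,(|a_{k+1}-a_k|-y_i).$$

Other inputs leave $z_i$ unchanged. For $i=u_k+j$, (5) gives

$$|y_i-z_i|\le\frac{L\,h(d-1+j-\psi_{k-1}R)}{\alpha\,h(j+\psi_kR)}.$$

The right side decreases with $j$. Let $\eta$ be its value at $j=(\psi_k-\frac12)R$. Then

$$\log\frac{\eta}{h(d)}=-2\kappa dR(\psi_k-\psi_{k-1}-\tfrac12)+O(R^2+N),$$

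$$\log\frac{\xi_i}{h(d)}\ge2\kappa dR(\psi_k-\psi_{k+1}-\tfrac12)-O(R^2+N),$$

with implied constants independent of $\epsilon$. By (3), $\xi_i\ge e^{\kappa dR}\eta$ if $\epsilon$ is small. Also $z_i(0)\ge4^{-N}\ge e^{\kappa dR}\eta$. Finally $\xi_{i'}\ge4\xi_i$ for $i<i'$ in $Z$, because the ratio of the corresponding values of $h$ is at least $e^{\kappa d}$.

*An invariant.* It is claimed that up to time $t$,

$$z_i\le2\eta\quad\text{or}\quad z_{i'}\ge2z_i,\qquad\text{for all }i<i'\text{ in }Z.\tag{7}$$

First note that (7) implies

$$z_i\le2\eta\qquad\text{whenever }i\in Z\text{ and }i<v_k.\tag{8}$$

Indeed, in that case $v_k\in Z$ and $|y_{v_k}|\le|y_i|$, so $z_{v_k}\le z_i+2\eta$. Either alternative in (7), with $i'=v_k$, now gives (8).

Initially (7) holds by condition *b)*. After a presentation of $a_{k+1}$ its second alternative holds, since $\xi_{i'}\ge4\xi_i$ and $\xi_i\ge2\eta$. A presentation of $a_k$ with $v_k\le i$ contracts $z_i$ at least as much as $z_{i'}$, and so preserves both alternatives. If $v_k>i$, the first alternative holds by (8) and is preserved. This proves the claim.

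*The barrier is not crossed.* Suppose $v_k(t)>u_k+\psi_kR$. By (8), at least $R/2-1$ neurons of $Z$ have $z_i(t)\le2\eta$. At most $L$ steps earlier, either at time $0$ or just after a presentation of $a_{k+1}$, all of them had $z_i\ge e^{\kappa dR}\eta$. By (2), the sum of the logarithms of these numbers falls by at most $\Lambda$ per step. Hence

$$\Lambda L\ge(R/2-1)(\kappa dR-\log2),$$

contrary to the definition of $L$. The bound on the left is proved symmetrically, so (4) holds at time $t$.

*The end winners.* Repeat the construction with $k=0$, $Z=I_0$ and $\eta=h(d)^2$. This value is admissible because, in the absence of a left neighbour, (5) gives $|y_i-z_i|\le Lh(1.7d)/(\alpha h(0.3d))\le\eta$. All the $z_i(0)$ and $\xi_i$ are at least $h(1.1d)$, and (7) and (8) follow as before. Thus $v_0(t)>0$ requires $z_0(t)\le2\eta$. Since $h(1.1d)e^{-\lambda L_1}>2\eta$, this cannot happen within $L_1$ steps of time $0$ or of a presentation of $a_1$. The other end is treated in the same way. ∎

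*Proof of Theorem 1.* Let $T\le e^{0.03\kappa d^2}$ and assume (i). If (ii) first failed at a time $t\le T$, Lemma 1 would apply up to time $t-1$. The weights in $B_1$ would then have moved by at most $Th(0.2d)<4^{-N}/2$, which contradicts condition *c)*. So (i) implies $\tau_D>T$.

Condition (i) is vacuous for $T<L$. In general it fails with probability at most $MT(1-f)^L$, where $f$ is the smallest input probability. As $L$ is of order $N^3$, both assertions follow. ∎

## 4. A Longer Lower Bound for Three Inputs

Over longer times the weights in $B_1$ move appreciably. One of them might settle at the value $a_0$ and take over that input. For three inputs this can be excluded under explicit conditions. Write $S_3=\{0,b,1\}$, with probabilities $f_0,f_b,f_1$, and put $\rho=f_0/(f_0+f_1)$.

**Theorem 2** *Let $M=3$, $W\ge0.55N$ and $\alpha<1-\rho^2$. Suppose that $b<1-\rho$ or that $\lfloor N/2\rfloor$ is odd. Then for large $N$ there is a set of initial states, of volume at least $e^{-CN^2}$, on which*

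$$\pi_{\mathbf X(0)}\big(\tau_D\le e^{cN^3}\big)\le e^{-cN^3}.$$

The volume is large compared with $e^{-cN^3}$. So, after decreasing $c$, the mean of $\tau_D$ is at least $e^{cN^3}$ even for independent uniform initial weights. For equally likely inputs the condition on the gain is $\alpha<3/4$, and the reflection $x\mapsto1-x$ shows that every $b\ne1/2$ is covered for all large $N$.

*Proof.* Here $d=N/2$ and $(a_0,a_1,a_2)=(b,0,1)$. Put

$$s=\lfloor N/2\rfloor,\qquad u=u_1=N-s,\qquad i^*=u+\lceil s/2\rceil.$$

Choose $b<\beta<\beta'<1$, with $\beta'<1-\rho$ if $b<1-\rho$. Take the folded states in which, for $i\in B_1$,

$$x_i\le b/2\quad(i<i^*),\qquad x_i\ge\beta\quad(i\ge i^*).\tag{9}$$

Three weights range over intervals of length $h(d)$ and the others over intervals of length at least $4^{-N}$. This gives the stated volume.

*Typical inputs.* Divide time into epochs of length $G=\lceil e^{\kappa d^2/100}\rceil$, and put $r=\lceil\sqrt N\rceil$. Let $n_t$ be the number of zeros presented since the last $1$ before time $t$, looking back at most $L$ steps and not beyond time $0$. Consider the following events attached to a time $t$:

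* the events $\omega(t)=0$ and $\omega(t)=1$;
* for each $1\le n\le L$, the event $n_t\ge n$, of probability at most $\rho^n$;
* the event that $t\ge L_1$ and the last $L_1$ inputs contain no zero;
* the event that the pair $b,0$ is presented $r$ times in succession starting at $t$.

Call the inputs *typical* if two conditions hold through all epochs meeting $[0,e^{cN^3}]$. First, any $L$ consecutive inputs contain the three consecutive terms $1,b,0$. Second, in each epoch the number of occurrences of each listed event is within $G^{2/3}$ of its mean.

McDiarmid's inequality [10] concerns a function of $n$ independent variables which changes by at most $\gamma$ when one variable is changed. It bounds the probability of a deviation $x$ from the mean by $2\exp(-2x^2/(n\gamma^2))$. With $n\le G+2L$ and $\gamma\le L+1$, each count fails with probability at most $\exp(-G^{1/4})$. A given stretch of $L$ inputs misses $1,b,0$ with probability at most $(1-f_0f_bf_1)^{\lfloor L/3\rfloor}$. So for small $c$ the inputs are typical with probability at least $1-e^{-cN^3}$.

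Fix typical inputs, and suppose that (9) has held at the start of every epoch up to the current one. During an epoch the weights in $B_1$ move by at most $Gh(0.2d)=o(1)$. As in the proof of Theorem 1, Lemma 1 therefore applies until the end of the current epoch. It remains to show that (9) holds again at that time.

*The middle weight is usually very small.* Put $\zeta=x_u/h(s)$. By (4) and (5),

$$\zeta\le2+\frac{L\,h(s-R)}{\alpha h(2R)h(s)}\le e^{3\kappa dR}.$$

Let $G_1=\lceil e^{4\kappa dR}\rceil$. Call a time $t$ *calm* if $v_0=0$ and $v_2=N$ at all nonnegative times in $[t-G_1,t]$. By the last assertion of Lemma 1, the number of times in the epoch which are not calm is at most

$$2(G_1+1)\big(G(1-f_0)^{L_1}+G^{2/3}\big)\le Ge^{-5\kappa dR},\tag{10}$$

provided $\epsilon$ is small.

While $v_0=0$ and $v_2=N$, the number $\zeta$ grows by at most $1$ per step. When $1,b,0$ occurs, the winner $v$ of the final zero satisfies $x_u\ge x_v\ge\alpha b\max(h(v),h(N-v))$. If $j=|v-u|\ge2$, this gives $\zeta\ge\alpha b\,e^{\kappa d(j-1)}$. Also $j^2\le4R(j-1)\le d(j-1)/2$, so $h(j)\ge(\alpha b/\zeta)^{1/2}$. Whatever the value of $j$, that zero therefore reduces $\zeta$ by at least $c\sqrt\zeta$ when $\zeta\ge1$.

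It follows that $\zeta$ falls by at least $1$ in any $L$ such steps throughout which $\zeta\ge N^7$. It thus drops below $N^7$ within $G_1$ such steps, and afterwards stays below $N^7+2L$. Since $\zeta(0)\le2$,

$$x_u\le N^8h(s)\qquad\text{at every calm time}.\tag{11}$$

*The total pull of each input.* For $i\in B_1$, let $H_a(i)$ be the sum of $h(i-v(t))$ over the times of the epoch with $\omega(t)=a$. By (4), displacement of the winners increases $h(i-u)$ and $h(N-i)$ by a factor at most $e^{4\kappa dR}$. So (10) gives

$$H_1(i)=(f_1+o(1))\,G\,h(N-i),\qquad H_b(i)\le Gh(1.2d)=o(H_1(i)).\tag{12}$$

To bound $H_0$ from above, consider a calm time with $v_1=u+j$, where $1\le j\le2R$. This neuron had weight at least $\alpha h(s-j)$ initially and after each presentation of $1$, and presentations of $b$ only raise it. By (11),

$$\alpha h(s-j)e^{-\lambda n_t}\le N^8h(s),\qquad\text{so}\qquad\lambda n_t\ge(2-3\epsilon)\kappa dj.$$

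Consequently $n_t\ge cN$ and

$$\frac{h(i^*-v_1)}{h(i^*-u)}\le e^{\kappa j(d+1)}\le e^{(1/2+\epsilon)\lambda n_t}.$$

The hypothesis $\alpha<1-\rho^2$ gives $\rho e^{(1/2+\epsilon)\lambda}<1$ for small $\epsilon$. The sum of these ratios over all such times is then at most

$$\sum_{cN\le n\le L}\Big(G\rho^ne^{(1/2+\epsilon)\lambda n}+G^{2/3}e^{4\kappa dR}\Big)=o(G).$$

The ratio is at most $1$ when $v_1\le u$, and the times which are not calm contribute $o(G)$ by (10). Hence

$$H_0(i^*)\le(f_0+o(1))\,G\,h(i^*-u).\tag{13}$$

To bound $H_0$ from below, consider $r$ successive pairs $b,0$ occurring entirely at calm times. Before each zero, $x_i\ge\alpha b\,h(i)$ for all $i<u$. Since $u-1\le s$, (11) shows that the winner is at least $u-1$. If it were $u-1$ every time, then before the last zero

$$x_u\le(1-\alpha h(1))^{r-1}N^8h(s)+rh(u)<\alpha b\,h(u-1)\le x_{u-1},$$

which is a contradiction. So some zero has winner at least $u$. By typicality and (10), the epoch contains at least $G(f_0f_b)^r/2$ such occurrences, and each time belongs to at most $2r$ of them. Hence

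$$H_0(i)\ge Ge^{-C\sqrt N}h(i-u)\qquad(i\in B_1).\tag{14}$$

*The bridge keeps away from $b$.* For $i<i^*$ one has $h(i-u)\ge e^{\kappa s}h(N-i)$. By (12) and (14), $H_1(i)+H_b(i)=o(H_0(i))$. If $x_i\ge b/3$ throughout the epoch, its net change is therefore negative. Otherwise it finishes below $b/3+o(1)$. In both cases it finishes at most $b/2$.

For $i\ge i^*$, monotonicity in $i$ together with (12) and (13) gives

$$\frac{H_0(i)}{H_1(i)}\le\Big(\frac{f_0}{f_1}+o(1)\Big)\frac{h(\lceil s/2\rceil)}{h(\lfloor s/2\rfloor)}.$$

If $x_i\le\beta'$ throughout the epoch, its net change is at least

$$\alpha\big[(1-\beta')H_1(i)-\beta'H_0(i)-H_b(i)\big].$$

This is positive when $\beta'<1-\rho$, and also when $s$ is odd. Otherwise $x_i$ finishes above $\beta'-o(1)$. In both cases it finishes at least $\beta$, so (9) is restored. ∎

## 5. A Proof of Self-Organisation in $O(N^3)$ Steps

**Theorem 3** *Let $M\ge3$ and $W\ge N$. For large $N$, every $\mathbf X(0)\in[0,1]^{N+1}$ is taken into $D$ by some sequence of at most $CN^3$ inputs. Consequently, after increasing $C$, $\delta_N(CN^3)\ge e^{-CN^3}$ and the mean of $\tau_D$ is at most $e^{CN^3}$ from every initial state.*

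The consequences follow from the first assertion by the Markov property. They show that for $W\ge N$ the cubic terms in Theorems 1 and 2 cannot be improved.

Presenting inputs alternately in long runs is Flanagan's device [5, 7]. The new point is that no run is made long enough to move distant neurons appreciably. Instead one input drives the winner of another along the chain, and the neurons are ordered as it passes.

Only the inputs $0$, $1$ and one input $b\in(0,1)$ are used. Put

$$\Delta=\min(b,1-b),\qquad c_0=\alpha\Delta/4,\qquad c_1=c_0/2.$$

The symmetries $i\mapsto N-i$ and $x\mapsto1-x$ are used freely. By (1), an input $a$ with winner $v$ preserves the inequality $x_i<x_{i+1}$ if

$$v\le i\ \text{ and }\ x_{i+1}\ge a,\qquad\text{or}\qquad v\ge i+1\ \text{ and }\ x_i\le a.\tag{15}$$

In particular an increasing run of weights which contains the winner stays increasing. Note also that the winner does not change while one input is repeated.

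**Lemma 2** *Let $a\in\{0,b,1\}$ have winner $v$, and let $n\ge10$ be an integer. There is $n'\in[n,2n]$ such that, after $n'$ presentations of $a$, both other inputs $a'$ satisfy*

$$|x_i-a'|\ge c_0h(i-v)\qquad\text{for all }|i-v|\le n/5.\tag{16}$$

*Proof.* Each weight moves monotonically towards $a$. While $x_i$ is within $c_0h(i-v)$ of $a'$, its step is at least $2c_0h(i-v)$. So each pair $(i,a')$ excludes at most one value of $n'$, and there are at most $4n/5+2\le n$ pairs. ∎

Such a run is called an *$n$-block* of $a$. Fix a large integer $A\ge4\kappa/(\alpha h(1))$. By (2), a block with $n\ge Aj^2$ leaves the winner and its immediate neighbours within $h(2j)$ of $a$.

Let $p,q,m$ be the three inputs in some order. A state is *anchored*, with $p$ at $0$ and $q$ at $N$, if the last two blocks were blocks of $p$ and $q$, in either order, with these winners, with $n\ge AN^2$ and with lengths at most $N^3$. In such a state

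$$|x_0-p|,\ |x_N-q|\le h(N-\tfrac12),\qquad|x_i-m|\ge c_1\max(h(i),h(N-i)).\tag{17}$$

Indeed, if the block of $q$ came last, it moved $x_i$ by at most $N^3h(N-i)$. For $i<N/2$ this is at most $N^3e^{-\kappa N}h(i)$, so (17) follows from (16) and the preceding remark.

**Lemma 3** *From any state, $O(N^3)$ inputs lead to a state anchored by the inputs $0$ and $1$.*

*Proof.* Apply $AN^2$-blocks of $0$ and $1$ alternately. Let their winners be $w_1,w_2,\dots$, and put $g_k=|w_{k+1}-w_k|$. Suppose that block $k$ presents $0$. Among $w_k$ and its immediate neighbours choose the neuron farthest from $w_{k+1}$, and let its distance be $j$.

After block $k+1$, of length $n'$, this neuron has $1-x\ge(1-h(2N))(1-\alpha h(j))^{n'}$. Any neuron closer to $w_{k+1}$ has $1-x\le(1-\alpha h(j-1))^{n'}$. The latter is smaller, because $h(j-1)-h(j)\ge c\,h(N)$. Hence $g_{k+1}\ge j$, and the same holds with the inputs exchanged.

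Thus $g_{k+1}\ge g_k$, with equality only if $w_k$ is an end neuron and $g_k>0$. Two successive equalities force $g_k=N$, which is therefore reached within $O(N)$ blocks. ∎

Now suppose that $m$ has winner $w\ge1$, and for $v\ge w$ put

$$n(v)=\lceil Av^{2.9}(v-w+1)^{-0.9}\rceil .$$

A *round at $v$*, where $v$ is the current winner of $m$, is an $n(v)$-block of $m$ followed by an $n(v)$-block of $p$. A *sweep of $m$* repeats rounds until a round at $N$ has been completed.

**Lemma 4** *If $A$ is large, there is a constant $w_0$ with the following property. Suppose that $w\ge w_0$ and*

$$|x_0-p|\le h(w-\tfrac12),\qquad|x_w-m|\ge c_1h(w),\qquad|x_i-p|\ge h(w-1)\quad(i\ge2w).\tag{18}$$

*Then every block of $p$ has winner $0$, and a round at $v<N$ is followed by a round at some $v'\in(v,1.1v]$. The sweep has length $O(N^3)$ and ends anchored with $p$ at $0$ and $m$ at $N$. At the end of the round at $v$, the numbers $y_i=(x_i-m)/(p-m)$ satisfy*

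$$\tfrac\alpha2h(i)\le y_i\le CN^3h(i)\tag{19}$$

*for $w\le i\le v$, and also for those $i<w$ with $h(w-i)\ge w^{-0.85}$.*

*Proof.* The proof is by induction over the rounds. For large $w_0$,

$$Av^2\le n(v)\le v^3/2,\qquad n(v-l)\le(l+1)\,n(v)\quad(0\le l\le v-w).\tag{20}$$

As the winners of $m$ increase, at most $80Av^3$ inputs are used up to the end of the round at $v$.

*The winner of $p$.* The round at $v$ starts with $|x_0-p|\le h(v-\frac12)$, by (18) or by the previous block of $p$. After the block of $m$ this distance is at most $2h(v-\frac12)$. By (16), the neurons $0<i<2v$ are then at distance at least $c_0h(v-1)$ from $p$. The neurons $i\ge2v$ have moved by at most $80Av^3h(v)$ since the sweep began, so by (18) their distance is at least $h(v-1)/2$. Thus neuron $0$ wins.

*The next winner of $m$.* Let $v<N$. After the round,

$$|x_{v+1}-m|\le h(2v)+v^3h(v+1)\le h(v+\tfrac12),$$

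whereas $|x_i-m|\ge c_0h(v)$ for $i\le v$. So the next winner $v'$ exceeds $v$ and has $|x_{v'}-m|\le h(v+\frac12)$.

Let $P_i$ be the product of all the factors $1-\alpha h(i-v(t))$ since the sweep began, and let $y_i^0$ be the value of $y_i$ at its start. At the end of the round at $v$, (1) gives

$$y_i=P_iy_i^0+Q_i,\qquad\alpha h(i)\le Q_i\le80Av^3h(i).\tag{21}$$

Every weight started at distance at least $c_1h(w)$ from $m$, since $w$ was the winner. Therefore $P_{v'}c_1h(w)\le2h(v+\frac12)$. With $j=v-w+1$, this gives $-\log P_{v'}\ge\kappa jv/2$.

Put $g=v'-v$, and let $c',C'$ denote constants independent of $A$. By (2) and (20),

$$-\log P_{v'}\le4\lambda\,n(v)\sum_{l\ge0}(l+1)h(g+l)\le C'n(v)h(g).$$

Hence $h(g)\ge c'jv/n(v)\ge c'v^{-2}$, and in particular $g\le v/10$.

*The neurons passed over.* Each $i\in[v,v']$ is within $g/2$ of $v$ or $v'$, and $h(g/2)=h(g)^{1/4}$. After the round at $v'$, (2) and (20) give

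$$-\log P_i\ge\frac{\alpha\,n(v)\,h(g)^{1/4}}{g+1}\ge c'n(v)h(g)^{1/3}\ge c'n(v)^{2/3}(jv)^{1/3}\ge c'A^{2/3}v^2.$$

For large $A$ it follows that $|P_iy_i^0|\le h(2v)/\Delta\le\alpha h(i)/2$. For $i\le w$ with $h(w-i)\ge w^{-0.85}$, the first round alone gives $-\log P_i\ge\alpha Aw^{2.05}$, with the same conclusion. Since $P_i$ never increases, (19) follows from (21). ∎

Consecutive neurons $i\ge N/3$ which satisfy (19) have $y_i$ positive, strictly decreasing and $o(1)$. This is how a sweep creates order.

In an anchored state, (17) gives the first two conditions of (18). It also gives the third if $w\ge N/2$. So the third input can always be swept to the nearer end, and this is called a *short sweep*. A sweep to the farther end needs preparation, since a distant neuron might take over the input $p$.

Put $\ell=\lceil(0.8\log N/\kappa)^{1/2}\rceil$, so that $h(\ell)=N^{-0.8+o(1)}$. In an anchored state with input $0$ at neuron $0$, call that end *protected* if, for some integer $K\ge(1-o(1))\ell$,

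$$x_0<\dots<x_K=o(1),\qquad x_i\ge(1-o(1))\,h(K-2)\quad(i\ge2K).\tag{22}$$

The definition extends by symmetry to the other end and to the input $1$. The error terms below are uniform in the initial state, and only a bounded number of sweeps will be made.

**Lemma 5** *A short sweep of the input $0$ or $1$ leaves the end at which it arrives protected. If an end is protected, the third input can be swept to the opposite end, and the first end remains protected.*

*Proof.* Let input $0$ be swept to neuron $0$ from $k\le N/2$, and put $K=k+\ell$. The mirror image of (19) gives the first part of (22). Initially all weights are at least $x_k\ge c_1h(k)$, by (17). The inputs $b$ and $1$ never decrease $\min(x_i,b)$. For $i\ge2K$, each zero multiplies $x_i$ by at least $1-h(2\ell)\ge1-N^{-3.2}$. These weights therefore finish at least $(1-o(1))c_1h(k)\ge h(K-2)$.

Now assume (22). The third input $m\ge b$ has winner $w\ge K$. So (18) holds, and $m$ can be swept to neuron $N$. By (15) the weights $x_0,\dots,x_K$ remain increasing. A weight with index $i\le\min(K,w-\sqrt K)$ rises by at most

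$$\sum_{g\ge\sqrt K}(K+g)^3h(g)=o(1).$$

If $w\ge K+\sqrt K$, keep $K$. The second part of (22) persists because $N^3h(2K)=o(1)$. Otherwise replace $K$ by $K'=\lfloor K-\sqrt K\rfloor$. Then $K'\le w-\sqrt K$ and $2K'\ge w$, and (19) gives $x_i\ge b-o(1)$ for all $i\ge2K'$. ∎

*Proof of Theorem 3.* Put $s=\lfloor N/2\rfloor$. Call a state *ready* if input $1$ has winner $N$ and

$$x_s<\dots<x_N,\qquad|x_s-b|\le N^4h(s),\qquad\min(|x_i-b|,\,1-x_i)\ge c_0h(i)\ \text{ for all }i.\tag{23}$$

*Step 1: ordering half of the chain.* Apply Lemma 3, then a short sweep of $b$, then a short sweep of the input which $b$ displaced. One end is now protected, and by symmetry it is neuron $0$, holding input $0$. If the other end holds $1$, sweep $b$ to it. Next sweep $1$ to neuron $N$, and let $w$ be its starting position. If $w\le s$, (19) gives

$$b<x_s<\dots<x_N,\quad\text{with input $1$ anchored at $N$ and the end $0$ protected}.\tag{24}$$

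If $w>s$ the sweep was short, so both ends are protected. By applying both symmetries, the winner of $b$ may be assumed to be at most $s$. Sweep $b$ to neuron $N$. Then (23) holds, by (19) and (16). If the winner of $1$ is $N$, the state is ready. Otherwise that winner is less than $s$, and sweeping $1$ to neuron $N$ gives (24).

*Step 2: from (24) to a ready state.* The winner of $b$ is at most $s$. Begin a sweep of $b$, with $p=0$, but stop after the first round at a position $v\ge s$. Then $v\le0.55N$.

Every round at a position $v'<s$ begins with $x_s\ge b$. For the first round this is (24). For a later round, $x_s<b$ would give $|x_s-b|\le N^4h(s)$ by (21), since $y_s^0<0$. But (16) gives $|x_{v'}-b|\ge c_0h(v')\ge c_0h(s-1)$, so $v'$ could not be the winner.

By (15) the weights $x_s,\dots,x_N$ therefore remain increasing in these rounds. They do so in the last round too, since they include its winner. The rest of (23) follows from (19) and (16).

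Finally $1-x_N\le2N^4h(0.45N)$. For $i<s$, the last two blocks give

$$1-x_i\ge c_0\max(h(i),h(v-i))\ge c_0h(0.3N),$$

since presentations of $0$ only lower the weights. So input $1$ has winner $N$, and the state is ready.

*Step 3: from a ready state to $D$.* Apply an $AN^2$-block of $1$. The weights $x_s,\dots,x_N$ remain increasing and $|x_s-b|\le2N^4h(s)$. By (23) and (16), every neuron with $i<s$ or $i>N-s$ is at distance at least $c_1h(s-1)$ from $b$. The winner $w$ of $b$ is therefore $s$ or $N-s$, and $x_{w+1}>b$.

The mirror image of (18) holds with $p=1$ and $m=b$. Its first two conditions come from the block just applied. The third concerns only neurons $0$ and $1$, for which $1-x_i\ge c_0h(1)-o(1)$.

Sweep $b$ to neuron $0$. By (19) this gives $x_0<\dots<x_w$. By (15) it preserves $x_w<\dots<x_N$, since the weights beyond $w$ stay above $b$. The state is now in $D$. Besides Lemma 3 and one further block, at most eight sweeps were used, so the total length is $O(N^3)$. ∎

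## 6. Conclusion

For constant gain, a fixed Gaussian scale, $W\ge N$ and any fixed distribution on $M\ge3$ points, the least $T$ for which the conclusion of Flanagan's theorem [7] holds is of order $N^3$. The best $\delta$ is $\exp(-\Theta(N^3))$ throughout the range $CN^3\le T\le e^{cN^2}$. The lower bound on $T$ and the upper bound on $\delta$ hold for every width satisfying $N/W\le\log_2M$. That rule therefore cannot make organisation likely from all initial weights in polynomial time.

For three inputs satisfying the conditions of Theorem 2 and $W\ge N$, the mean organisation time is $\exp(\Theta(N^3))$, both in the worst case and from uniformly random weights. For other supports with $M\ge3$ and other gains, the results here only place the worst case mean between $e^{cN^2}$ and $e^{CN^3}$. Closing that gap requires control of the long term positions of the weights in the bridge $B_1$.
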